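# A Direct Proof of Viscosity Convergence for Two Accretive Operators in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chen and Fan (2013) on the convergence of a composite viscosity iteration to a common zero of two accretive operators. The space is reflexive and strictly convex, with a uniformly Gâteaux differentiable norm. The step sizes tend to zero and have divergent sum and summable variation. The proof minimizes one convex function, defined by a Banach limit built from the step sizes. It uses neither an implicit approximating path nor asymptotic regularity, and the resolvent parameters need only converge to a positive limit. Reflexivity is assumed in the introduction of Chen and Fan but omitted from their theorem; an example shows that it cannot be dropped.

## 1. Introduction and Preliminaries

Let $C$ be a nonempty closed convex set in a real Banach space $E$. A map $f:C\to C$ is a *$k$-contraction* if it has Lipschitz constant $k\in[0,1)$, and *nonexpansive* if it has Lipschitz constant $1$. The space is *strictly convex* if its unit sphere contains no nontrivial segment. Its norm is *uniformly Gâteaux differentiable* if, for each $h\in E$, the quotient $(\|x+th\|-\|x\|)/t$ converges as $t\to0$, uniformly over unit vectors $x$. Write
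$$J(x)=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}.$$

We use two textbook facts about Banach spaces (see [1]).

* **(F1)** If the norm is uniformly Gâteaux differentiable, then $J$ is single valued, and $x\mapsto\langle h,J(x)\rangle$ is uniformly continuous on bounded sets for each $h\in E$.
* **(F2)** If $E$ is reflexive, a continuous convex function that tends to $\infty$ with the norm attains its minimum on each nonempty closed convex set. If $E$ is also strictly convex, such a set has exactly one point nearest to any given point.

From now on the norm is uniformly Gâteaux differentiable. Since $2\langle x,J(x+y)\rangle\le\|x\|^2+\|x+y\|^2$, we have
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{1}$$

A possibly multivalued operator $A$ is *accretive* if $\langle a-b,J(x-y)\rangle\ge0$ whenever $a\in Ax$ and $b\in Ay$. It is *$m$-accretive* if, in addition, $I+sA$ is onto for every $s>0$. The fixed points of the resolvent $J_s^A=(I+sA)^{-1}$ form the zero set $A^{-1}0=\{x:0\in Ax\}$.

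The iterations considered here descend from that of Halpern [2], studied further by Wittmann [3] and by Shioji and Takahashi [4], and from its viscosity version [5, 6]. For one $m$-accretive operator in a uniformly smooth space, Ceng et al. [7] treated the scheme
$$y_n=\alpha_nu+(1-\alpha_n)J^A_{r_n}x_n,\qquad x_{n+1}=\beta_ny_n+(1-\beta_n)J^A_{r_n}y_n.$$
For two operators, Chen and Fan [8] put $S_s=(1-\lambda)J_s^A+\lambda J_s^B$, with $0<\lambda<1$, and introduced
$$y_n=\alpha_nf(x_n)+(1-\alpha_n)S_{r_n}x_n,\qquad x_{n+1}=\beta_nf(y_n)+(1-\beta_n)y_n. \tag{2}$$
Their main result [8, Theorem 7] asserts strong convergence to a common zero. Their introduction announces it for reflexive spaces, but the printed theorem omits this hypothesis. Without it the statement is false (Example 5), so we prove the reflexive version.

The established proof of such theorems has four parts:

1. The implicit path $z_t=tf(z_t)+(1-t)S_rz_t$ converges to a point $p$ as $t\downarrow0$. This is the theorem of Reich [9] and of Takahashi and Ueda [10], in its viscosity form.
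2. The iterates are asymptotically regular: $\|x_{n+1}-x_n\|\to0$.
3. Comparing $x_n$ with $z_t$ and taking two limits gives $\limsup_n\langle f(p)-p,J(x_n-p)\rangle\le0$.
4. A lemma on recursive inequalities gives $x_n\to p$.

This is the plan of [8], and also of Chancelier's unified treatment [11], the most economical one we know. Suzuki [12] and Aoyama and Toyoda [13] reduce viscosity schemes to schemes with constant $f$, whose convergence still rests on the path.

We apply the minimization argument behind part 1 directly to the iterates. That argument, including the choice of a nearest minimizer, comes from [9, 10]. The use of shift invariance for Halpern iterates comes from [4], and the treatment of a convex combination of mappings is Bruck's [14]. Minimization with a Banach limit has also been applied to explicit iterates, by Chidume and coauthors among others. The obstacle is that the minimizer depends on the Banach limit, and an arbitrary Banach limit says little about individual iterates.

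The following lemma removes this obstacle by fitting the Banach limit to the recursion. Its shift invariance is an instance of Lorentz's criterion for strongly regular summation methods [15]. We have not seen it used in this way before.

A *Banach limit* is a positive linear functional $\mu$ on bounded real sequences such that $\mu(1)=1$ and $\mu(b_{n+1})=\mu(b_n)$. It vanishes on null sequences. We write $\lim_{\mathcal U}$ for the limit along a free ultrafilter $\mathcal U$ on $\{0,1,2,\dots\}$.

**Lemma 1.** *Suppose that $\delta_n\in(0,1)$, $\delta_n\to0$, $\sum\delta_n=\infty$ and $\sum|\delta_{n+1}-\delta_n|<\infty$. For each free ultrafilter $\mathcal U$ there is a Banach limit $\mu$ such that, for all bounded real sequences $\{s_n\}$ and $\{b_n\}$,*
$$s_{n+1}\le(1-\delta_n)s_n+\delta_nb_n\ \ (n\ge0)\quad\Longrightarrow\quad\lim_{\mathcal U}s_n\le\mu(b_n). \tag{3}$$

*Proof.* Put $P_n=\prod_{i<n}(1-\delta_i)^{-1}$ and $w_n=P_{n+1}-P_n=\delta_nP_{n+1}$. Then $P_0=1$ and $P_n\uparrow\infty$, so
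$$\mu(b_n)=\lim_{N\to\mathcal U}\frac1{P_N}\sum_{n<N}w_nb_n$$
is positive and linear, with $\mu(1)=1$. The hypothesis of (3) says that $P_{n+1}s_{n+1}-P_ns_n\le w_nb_n$. Summing over $n<N$, dividing by $P_N$ and passing to the limit proves (3).

For shift invariance, note that $w_n-w_{n-1}=\delta_nw_n+(\delta_n-\delta_{n-1})P_n$. If all $|b_n|\le1$, summation by parts gives
$$\frac1{P_N}\Big|\sum_{n<N}w_n(b_{n+1}-b_n)\Big|\le\delta_{N-1}+\frac{w_0}{P_N}+\frac1{P_N}\sum_{n<N}w_n\delta_n+\sum_{n=1}^{N-1}|\delta_n-\delta_{n-1}|\frac{P_n}{P_N}.$$
All four terms tend to $0$: the third is a weighted average of a null sequence, and dominated convergence applies to the fourth. ∎

The next estimate is standard. We include its proof.

**Lemma 2.** *Let $A$ be accretive, with $D(A)\subset C\subset R(I+sA)$ for all $s>0$. Then each $J_s^A:C\to C$ is single valued and nonexpansive, and*
$$\|J_s^Ax-J_r^Az\|\le\|x-z\|+|1-s/r|\,\|z-J_r^Az\|\qquad(x,z\in C;\ r,s>0).$$

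*Proof.* Take $v\in J_s^Ax$ and $w\in J_r^Az$. Then $(x-v)/s\in Av$ and $(z-w)/r\in Aw$, so $\langle x-v-(s/r)(z-w),J(v-w)\rangle\ge0$. Equivalently,
$$\|v-w\|^2\le\langle x-z+(1-s/r)(z-w),J(v-w)\rangle.$$
This gives the estimate, and the case $s=r$ gives the other assertions. ∎

## 2. Main Results

We keep the notation $S_s=(1-\lambda)J_s^A+\lambda J_s^B$, with $\lambda\in(0,1)$ fixed, and put $F=A^{-1}0\cap B^{-1}0$.

**Theorem 3.** *Let $E$ be a reflexive, strictly convex Banach space with a uniformly Gâteaux differentiable norm. Let $C\subset E$ be closed and convex, and let $f:C\to C$ be a $k$-contraction. Let $A,B$ be accretive operators with $F\ne\emptyset$ and*
$$D(A)\cup D(B)\subset C\subset R(I+sA)\cap R(I+sB)\qquad(s>0).$$
*Assume that $\alpha_n,\beta_n\in(0,1)$ and $r_n>0$ satisfy*

*(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

*(ii) $\beta_n\to0$ and $r_n\to r\in(0,\infty)$;*

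*(iii) $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$.*

*Then exactly one $p\in F$ satisfies*
$$\langle p-f(p),J(p-q)\rangle\le0\qquad\text{for all }q\in F, \tag{4}$$
*and for every $x_0\in C$ the sequence defined by (2) converges strongly to $p$.*

*Proof.*

*Step 1. Choice of the Banach limit.* Fix $q_0\in F$ and put $\rho=\max\{\|x_0-q_0\|,\|f(q_0)-q_0\|/(1-k)\}$. The convex set $\{x\in C:\|x-q_0\|\le\rho\}$ is invariant under $f$ and every $S_s$. Hence all the sequences in (2) are bounded.

With $\gamma_n=1-(1-\alpha_n)(1-\beta_n)$, the scheme becomes
$$x_{n+1}=\gamma_nu_n+(1-\gamma_n)S_{r_n}x_n, \tag{5}$$
where $u_n$ is a convex combination of $f(x_n)$ and $f(y_n)$. We have
$$\alpha_n\le\gamma_n\le\alpha_n+\beta_n,\qquad|\gamma_{n+1}-\gamma_n|\le|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|,$$
so Lemma 1 applies to $\delta_n=(1-k)\gamma_n$. Fix any free ultrafilter $\mathcal U$, take the corresponding $\mu$, and define
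$$\varphi(z)=\mu\big(\|x_n-z\|^2\big)=\mu\big(\|x_{n+1}-z\|^2\big).$$

*Step 2. Some $p\in F$ minimizes $\varphi$ on $C$.* The function $\varphi$ is continuous and convex, and tends to $\infty$ with $\|z\|$. By (F2), its minimizers on $C$ form a nonempty closed convex set $K$. For each $z\in C$, (5) and Lemma 2 give
$$\|x_{n+1}-S_rz\|\le\|x_n-z\|+o(1).$$
Thus $\varphi(S_rz)\le\varphi(z)$, and $S_rK\subset K$. Let $p$ be the point of $K$ nearest to $q_0$. Then
$$\|p-q_0\|\le\|S_rp-q_0\|\le(1-\lambda)\|J_r^Ap-q_0\|+\lambda\|J_r^Bp-q_0\|\le\|p-q_0\|,$$
so equality holds throughout. Uniqueness of the nearest point gives $S_rp=p$, and strict convexity gives $J_r^Ap=J_r^Bp$. Both resolvents therefore fix $p$, that is, $p\in F$.

Put $h=f(p)-p$. For $0<t<1$ we have $p+th\in C$, and (1) gives
$$0\le\varphi(p+th)-\varphi(p)\le-2t\,\mu\big(\langle h,J(x_{n+1}-p-th)\rangle\big).$$
Dividing by $t$ and letting $t\downarrow0$, we obtain from (F1) that
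$$\mu\big(\langle f(p)-p,J(x_{n+1}-p)\rangle\big)\le0. \tag{6}$$

*Step 3. The iterates converge to $p$ along $\mathcal U$.* Let $q\in F$ and $s_n=\|x_n-q\|^2$. By (1) and (5),
$$\begin{aligned}
s_{n+1}&\le(1-\gamma_n)^2s_n+2\gamma_n\langle u_n-q,J(x_{n+1}-q)\rangle\\
&=(1-\delta_n)s_n+\gamma_n\big[2\langle u_n-q,J(x_{n+1}-q)\rangle-(1+k-\gamma_n)s_n\big].
\end{aligned}$$
Since $\gamma_n=\delta_n/(1-k)$ and $\gamma_ns_n\to0$, (3) yields
$$(1-k)\lim_{\mathcal U}\|x_n-q\|^2+(1+k)\varphi(q)\le2\mu\big(\langle u_n-q,J(x_{n+1}-q)\rangle\big). \tag{7}$$

Because $\|y_n-p\|\le\|x_n-p\|+\alpha_n\|f(x_n)-p\|$, we have
$$\|u_n-f(p)\|\le k\|x_n-p\|+o(1). \tag{8}$$
Consequently,
$$2\langle u_n-f(p),J(x_{n+1}-p)\rangle\le k\|x_n-p\|^2+k\|x_{n+1}-p\|^2+o(1).$$
Together with (6), this shows that for $q=p$ the right side of (7) is at most $2k\varphi(p)$. Hence $\lim_{\mathcal U}\|x_n-p\|^2+\varphi(p)\le0$, so
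$$\lim_{\mathcal U}\|x_n-p\|=0\qquad\text{and}\qquad\varphi(p)=0. \tag{9}$$

*Step 4. The point $p$ solves (4) and is the limit of the whole sequence.* By (8) and (9), the sequence $e_n=\|x_{n+1}-p\|^2+\|u_n-f(p)\|^2$ has $\mu(e_n)=0$. Suppose that $G:E\times E\to\mathbb R$ is continuous and bounded on bounded sets. For each $\varepsilon>0$ there is then an $L$ such that
$$|G(x_{n+1},u_n)-G(p,f(p))|\le\varepsilon+Le_n\qquad(n\ge0).$$
Thus $\mu(G(x_{n+1},u_n))=G(p,f(p))$. We apply this to $G(x,u)=\|x-q\|^2$ and to $G(x,u)=\langle u-q,J(x-q)\rangle$, the latter being continuous by (F1). With (9), inequality (7) becomes
$$2\|p-q\|^2\le2\langle f(p)-q,J(p-q)\rangle,$$
which is (4).

If $p'\in F$ also solves (4), adding the inequalities for the pairs $(p,p')$ and $(p',p)$ gives $(1-k)\|p-p'\|^2\le0$. So the solution is unique, and $p$ does not depend on $\mathcal U$. Every infinite set of indices belongs to some free ultrafilter. By (9), the set $\{n:\|x_n-p\|\ge\varepsilon\}$ is therefore finite for every $\varepsilon>0$. ∎

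**Corollary 4** (the reflexive form of [8, Theorem 7]). *Let $E$ be as in Theorem 3, and let $A,B$ be $m$-accretive, with $F\neq\emptyset$ and $C=\overline{D(A)}=\overline{D(B)}$ convex. If $f:C\to C$ is a contraction, $x_0\in C$ and (i)–(iii) hold, then (2) converges strongly to the unique solution of (4) in $F$.*

*Proof.* All the ranges in Theorem 3 equal $E$. ∎

**Example 5.** Corollary 4 fails if reflexivity is omitted. Let $E$ be the space of convergent real sequences $x=(x(i))_{i\ge1}$, and let $e=(1,1,\dots)$. Writing $x^\pm$ for the positive and negative parts of $x$, put
$$g(x)=\|x^+\|_\infty^2+\|x^-\|_\infty^2,\qquad N(x)=\inf_{h\in\ell^2}\big\{g(x-h)+\|h\|_2^2\big\}+\sum_{i\ge1}2^{-i}x(i)^2.$$
Smoothing by such an infimal convolution is a standard renorming device. The function $N$ is convex, even and homogeneous of degree $2$, and $\frac12\|x\|_\infty^2\le N(x)\le3\|x\|_\infty^2$. Thus $\|x\|=\sqrt{N(x)}$ is a complete norm. The last sum makes it strictly convex.

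To check differentiability, note that
$$g(x+te)=\max\{t+\sup_ix(i),0\}^2+\min\{t+\inf_ix(i),0\}^2.$$
Hence $g(x+te)+g(x-te)-2g(x)\le4t^2$. Let $v=ae+h_0$ with $a\in\mathbb R$ and $h_0\in\ell^2$. Using $h\pm th_0$ in the infima for $x\pm tv$ gives
$$N(x+tv)+N(x-tv)-2N(x)\le\big(4a^2+2\|h_0\|_2^2+2\|v\|_\infty^2\big)t^2.$$
Since $2(b-1)\le b^2-1$ for real $b$, it follows that
$$\sup_{\|x\|=1}\frac{\|x+tv\|+\|x-tv\|-2}{t}\longrightarrow0\qquad(t\downarrow0).$$
These vectors $v$ are dense, and the supremum is $2$-Lipschitz in $v$, so the limit holds for every $v\in E$. By convexity, the norm is uniformly Gâteaux differentiable.

Define $(Ax)(i)=x(i)/i$ on $E$. For $s>0$, the operator $I+sA$ is bijective, and its inverse multiplies the $i$th coordinate by $i/(i+s)$. This multiplication increases neither $g$, nor the $\ell^2$ norm, nor the last sum in $N$. Hence $\|x\|\le\|x+sAx\|$. By (1), $\langle Ax,J(x+sAx)\rangle\ge0$, and letting $s\downarrow0$ gives $\langle Ax,J(x)\rangle\ge0$. Thus the linear operator $A$ is $m$-accretive, and $A^{-1}0=\{0\}$.

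Take $B=A$, $C=E$, $f\equiv e$ and $x_0=e$. The resolvents preserve $\lim_ix(i)$, so $\lim_ix_n(i)=1$ for every $n$, whatever the parameters. Therefore $\|x_n\|\ge1/\sqrt2$, and the iterates do not converge to the only common zero.

**Remark 6.** The proof of Theorem 3 differs from the arguments in [8, 11] in three respects.

1. It constructs no implicit path, so it needs neither the convergence theorem for that path nor a comparison of the path with the iterates. The single inequality (7) gives convergence along $\mathcal U$ when $q=p$, and gives the variational inequality for general $q$.
2. It never estimates $\|x_{n+1}-x_n\|$ or $\|x_n-S_rx_n\|$. Condition (iii) enters only through the scalar summation by parts in Lemma 1.
3. It does not use the assumption $\sum|r_{n+1}-r_n|<\infty$ made in [8]. For instance, $r_n=1+(-1)^n/(n+2)$ is allowed.

## References

[1] W. Takahashi, *Nonlinear Functional Analysis*, Yokohama Publishers, Yokohama, 2000.

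[2] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[3] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Archiv der Mathematik*, vol. 58, pp. 486–491, 1992.

[4] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proceedings of the American Mathematical Society*, vol. 125, pp. 3641–3645, 1997.

[5] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[6] H. K. Xu, "Viscosity approximation methods for nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 298, pp. 279–291, 2004.

[7] L. C. Ceng, A. R. Khan, Q. H. Ansari, and J. C. Yao, "Strong convergence of composite iterative schemes for zeros of m-accretive operators in Banach spaces," *Nonlinear Analysis*, vol. 70, pp. 1830–1840, 2009.

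[8] J.-M. Chen and T.-G. Fan, "Viscosity approximation methods for two accretive operators in Banach spaces," *Abstract and Applied Analysis*, vol. 2013, Article ID 670523, 2013.

[9] S. Reich, "Strong convergence theorems for resolvents of accretive operators in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 75, pp. 287–292, 1980.

[10] W. Takahashi and Y. Ueda, "On Reich's strong convergence theorems for resolvents of accretive operators," *Journal of Mathematical Analysis and Applications*, vol. 104, pp. 546–553, 1984.

[11] J.-P. Chancelier, "Iterative schemes for computing fixed points of nonexpansive mappings in Banach spaces," arXiv:0712.1172.

[12] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.

[13] K. Aoyama and M. Toyoda, "Approximation of common fixed points of strongly nonexpansive sequences in a Banach space," arXiv:1804.10757.

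[14] R. E. Bruck, "Properties of fixed-point sets of nonexpansive mappings in Banach spaces," *Transactions of the American Mathematical Society*, vol. 179, pp. 251–262, 1973.

[15] G. G. Lorentz, "A contribution to the theory of divergent sequences," *Acta Mathematica*, vol. 80, pp. 167–190, 1948.
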